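\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\One}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\scZ}{\mathcal{Z}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bmax}{\boldsymbol{m}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\fin}{\hfill$\star$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Compression, Repetition and Risk Estimation}
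\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a \emph{preferent} and \emph{non-associative} compression function, the
fraction of examples that are retained estimates the probability that a new
example changes the compression. This result of Campi and Garatti assumes a
distribution without atoms, and it fails when examples can repeat. We ask whether
the probability of change can then still be estimated from the training set, and
how accurately. We give an explicit statistic that does so under \emph{every}
distribution. It equals the retained fraction when no example repeats, and it
equals the Good--Turing estimator when the compression removes duplicates. With
$N$ examples, and at most $m$ copies of any example in the compressed set, its
error is of order $\min\{m^{1/4},(\ln N)^{3/4}\}/\sqrt N$. No statistic computed
from the data and from the outputs of the compression has a smaller order of
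error. The price of atoms is thus a factor $(\ln N)^{3/4}$. Even complete
knowledge of the compression function does not restore the rate $1/\sqrt N$. As
an application, we obtain upper and lower bounds on the risk of kernel Support
Vector Regression without offset, with no assumption on the distribution.
\end{abstract}

\noindent\textbf{Keywords:} Compression Schemes, Risk Estimation, Good--Turing
Estimator, Minimax Rates

\section{Introduction}\label{sec:intro}

Since \citet{LW86}, the size of a compressed training set has been used to bound
the risk of a learning algorithm from above. The bounds become much stronger when
the compression is \emph{stable}, or \emph{preferent} \citep{BHMZ20,HK21}.
\citet{CG23} studied compression functions on their own and showed that the size
$\bk$ of the compression can also give bounds from below. Let $\bphi_N$ be the
probability that a new example changes the compression of $N$ examples. By their
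Theorem~7 and Proposition~8, $\bk/N$ is within $O(\sqrt{\ln(N)/N})$ of $\bphi_N$
with high confidence. The training set can then replace a test set.

Three conditions support this result. Two of them, \emph{preference} and
\emph{non-associativity}, can often be checked by inspecting the algorithm. The
third, \emph{non-concentrated mass}, says that the distribution of the examples
has no atoms. It fails for words, counts, categorical records and rounded
measurements. \citet{CG23} show that it cannot simply be omitted: if all the
examples are equal and the compression keeps at most $J\le N$ copies, then
$\bk=J$ while $\bphi_N=0$.

This example rules out the statistic $\bk$. It leaves open whether some other
statistic of the training set estimates $\bphi_N$ under all distributions and, if
so, whether atoms have a cost in accuracy. We show that the answer to both
questions is yes, and we determine the cost.

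\subsection{Mathematical setup and notation}\label{sec:setup}

The framework is that of \citet{CG23}. Examples $\bz_1,\bz_2,\ldots$ are i.i.d.\
with law $\mu$ on a standard Borel space $\scZ$. Boldface marks random quantities,
except in the proofs. Inclusions, unions and differences of multisets take
multiplicities into account, and a union adds them. The training set $\bS$ is the
multiset of $\bz_1,\ldots,\bz_N$, with $N\ge2$. A \emph{compression function} is a
measurable map $\co$ on finite multisets with $\co(U)\subseteq U$. We write
$\co(U,z)$ for the compression of $U$ enlarged by one copy of $z$.

\begin{definition}[region and probability of change]
The \emph{region of change} of $U$ is
$\Gamma(U)=\{z\in\scZ:\co(\co(U),z)\ne\co(U)\}$. The \emph{probability of change
of compression} is $\bphi_N=\mu(\Gamma(\bS))$. \fin
\end{definition}

\begin{property}[preference]\label{pref}
If $\co(U)\subseteq W\subseteq U$, then $\co(W)=\co(U)$.\footnote{This is the
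equivalent form given in Lemma~3 of \citet{CG23}.} \fin
\end{property}

\begin{property}[non-associativity]\label{nonass}
For all $n\ge0$ and $p\ge1$, the following holds with probability one. If
$\co(\bz_1,\ldots,\bz_n,\bz_{n+i})=\co(\bz_1,\ldots,\bz_n)$ for $i=1,\ldots,p$,
then $\co(\bz_1,\ldots,\bz_{n+p})=\co(\bz_1,\ldots,\bz_n)$. \fin
\end{property}

We let $\N=\{0,1,\ldots\}$ and $x_+=\max\{x,0\}$. The Poisson probabilities and
tails are $p_\lambda(n)=\ee^{-\lambda}\lambda^n/n!$ and
$\bar p_\lambda(j)=\sum_{n\ge j}p_\lambda(n)$. The letter $K$ denotes a positive
absolute constant, whose value may change from one occurrence to the next.

\subsection{Main contributions}

\noindent{\bf (i)} Theorem~\ref{th:upper} bounds $\bphi_N$ from both sides under
Properties~\ref{pref} and~\ref{nonass} alone. The interval is centered at an
explicit statistic. At fixed confidence, its width is of order
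\begin{equation}\label{eq:rate}
\frac{\min\{m^{1/4},\,(\ln N)^{3/4}\}}{\sqrt N},
\end{equation}
where $m$ is the largest multiplicity observed in the compressed multiset.

\medskip\noindent{\bf (ii)} Theorem~\ref{th:lower} shows that \eqref{eq:rate} is
optimal for all $m$ and $N$. It applies to any statistic that sees the training
set, together with the compression and the region of change of each of its
sub-multisets. Theorem~\ref{th:known} shows that a factor $(\ln N)^{1/4}$ is
unavoidable even when the statistic is designed for one known compression
function.

\medskip\noindent{\bf (iii)} Theorem~\ref{th:svr} gives two-sided bounds on the
risk of kernel Support Vector Regression (SVR) without offset, under every
distribution. Large multiplicities arise naturally for this algorithm.

\subsection{Relation with previous contributions}

Upper bounds in terms of $\bk$ allow atoms and are now well understood. The upper
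bound of \citet{CG23} is tight \citep{PT26}. \citet{GC26} prove that
$\bphi_N\le\bk/N+O(1/\sqrt N)$ at fixed confidence, and \citet{Cal26b} finds the
exact worst case for rules of LP type. With atoms, however, $\bk/N$ can exceed
$\bphi_N$ by a constant, so these results do not locate $\bphi_N$. The exact laws
of \citet{Cal26a} need a unique boundary, which is lost when one copy of an
example can replace another. \citet{CG23} remark that their lower bound survives
if the compression keeps either all the copies of an example or none. Our subject
is the remaining case. To our knowledge, no estimator was known to be consistent
there.

If $\co$ removes duplicates, $\bphi_N$ is the \emph{missing mass}. The estimator
of \citet{Good53} then has error of order $1/\sqrt N$, which is optimal
\citep{MS00,RTS17}. Its natural extension counts the examples whose deletion
changes the output. The mean of this count is given by the sampling lemma of
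\citet{GW01}; see also \citet[eq.~(8)]{Cal26b}. Leave-one-out estimates for other
data-dependent sets are studied by \citet{CDH25} and \citet{FKRTT26}. For Poisson
samples, \citet{BR16} and \citet{LM22} treat hull operators. As we shall see, no
method that only compares compressions of parts of the training set is consistent
in our setting.

Several tools are borrowed. Lemma~\ref{lem:cond} is a version, with
multiplicities, of the spatial Markov property used by \citet{LM22}. The unbiased
estimation of a truncated Poisson law goes back to \citet{Pla53}. \citet{DM05}
switch between Good--Turing and empirical estimates according to the count. Our
smoothing weights are those of the least-squares polynomial filter of
\citet{SG64}, taken at an endpoint. The lower bounds use two priors with nearly
equal Poisson mixtures, as in \citet{WY16}. The factor $(\ln N)^{1/4}$ has a known
counterpart in the estimation of normal mixture densities \citep{Kim14}.

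\subsection{Structure of the paper}

Section~\ref{sec:results} defines the statistic and states the main results.
Section~\ref{sec:learning} applies them to learning schemes. The proofs of the
main results are in Section~\ref{sec:proofs}.

\section{New estimation results for compression schemes}\label{sec:results}

For $z\in\scZ$, let $n_z$ be the multiplicity of $z$ in $\bS$ and $j_z$ its
multiplicity in $\co(\bS)$. By preference, an example with a discarded copy lies
outside $\Gamma(\bS)$. Thus $n_z=j_z$ on $\Gamma(\bS)$.

Two statistics suggest themselves. The first is the fraction of the training set
that lies in $\Gamma(\bS)$. It is always zero for the missing mass. The second is
the \emph{leave-one-out} statistic $N^{-1}\sum_zj_z\One{n_z=j_z}$, the fraction of
examples whose deletion changes the compression. It fails in the example of the
introduction. For $J=N$ and for $J=N+1$, every sub-multiset of $\bS$ is its own
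compression, yet $\bphi_N=0$ in the first case and $\bphi_N=1$ in the second. The
same example defeats every statistic that only inspects compressions of
sub-multisets of $\bS$.

Choosing between the two according to the multiplicity is not enough to reach
\eqref{eq:rate}. Take $N/j$ equally likely atoms, keep at most $j$ copies of each,
and let the sample size be Poisson with mean $N$. The first statistic has bias of
order $j^{-1/2}$, and the error of the second has standard deviation of order
$j^{1/4}/\sqrt N$. At $j=N^{2/3}$ both are of order $N^{-1/3}$. Our statistic
therefore replaces the indicator $\One{n_z=j_z}$ by weights spread over several
values of $n_z-j_z$.

Fix a confidence parameter $\delta\in(0,1)$, and put
\[
D=\lceil5\ln(N/\delta)\rceil,\qquad h_j=\min\{\sqrt j,\;60D^{3/2}\},\quad j\ge1.
\]
The weights $w_j(x)$, $x\in\N$, are defined in three cases.
\begin{itemize}
\item If $jh_j>N$, call $j$ \emph{heavy} and let $w_j=0$.
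\item If $jh_j\le N$ and $j\le3600D^3$, call $j$ \emph{light} and let
$w_j(x)=\One{x=0}$.
\item Otherwise call $j$ \emph{intermediate} and let
$\ell=\lfloor\sqrt{Dj}/12\rfloor\ge5D^2$. Let $w_j$ be the vector of least
Euclidean norm, supported on $\{0,\ldots,\ell-1\}$, such that
$\sum_xw_j(x)P(x)=P(0)$ for all polynomials $P$ of degree less than $D$. A closed
form is given in \eqref{eq:w}.
\end{itemize}
The statistic is
\begin{equation}\label{eq:stat}
\hat\bphi_N=\frac1N\sum_{z\in\Gamma(\bS)}j_z
+\frac1N\sum_{z\notin\Gamma(\bS)}j_z\,w_{j_z}(n_z-j_z),
\end{equation}
where both sums run over the distinct elements of $\co(\bS)$. If all the $j_z$ are
light, this is the leave-one-out statistic, and it can be computed from $\bS$ and
$\co(\bS)$ alone. If no example repeats, it equals $\bk/N$.

\begin{theorem}\label{th:upper}
Assume Properties~\ref{pref} and~\ref{nonass}. Let $\bmax$ be the largest
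multiplicity in $\co(\bS)$, with $\bmax=1$ if $\co(\bS)$ is empty. There is an
absolute constant $K$ such that, for every $\mu$, $N\ge2$ and $\delta\in(0,1)$,
\[
\Pr\left\{|\hat\bphi_N-\bphi_N|>
K\,\frac{\min\{\bmax^{1/4},(\ln(N/\delta))^{3/4}\}}{\sqrt N}\,\ln\frac2\delta
\right\}\le\delta .
\]
\fin
\end{theorem}
\begin{proof} See Section~\ref{sec:proof-upper}. \end{proof}

The theorem places no limit on the size of the compression, on its multiplicities,
or on the number and masses of the atoms. Both the center and the width of the
interval are read from the data. If we take $\delta=1/N$ and clip $\hat\bphi_N$ to
$[0,1]$, integrating the tail bound \eqref{eq:tail} gives a mean square error of
at most $K(\ln N)^{3/2}/N$. It gives $K\sqrt m/N$ when $\bmax\le m$ almost surely.

\subsection{Optimality of the rate}

Like $\bk/N$, formula \eqref{eq:stat} is the same for all compression functions
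and uses only their outputs. We compare it with all procedures of this kind.

\begin{definition}[output-based statistic]
A statistic is \emph{output-based} if it is a possibly randomized function of
$\bS$ and of the pairs $(\co(W),\Gamma(W))$, $W\subseteq\bS$. \fin
\end{definition}

In learning terms, such a statistic may retrain on any part of the training set
and test the result on any point of $\scZ$. Cross-validation and subsampling are
special cases.

\begin{theorem}\label{th:lower}
Let $\scZ=\R$. There is an absolute constant $K$ with the following property. For
every $N\ge2$, every $m\in\{1,2,\ldots,\infty\}$ and every output-based statistic
$\tilde\bphi_N$, there are a law $\mu$ and a compression function $\co$, which
satisfies Properties~\ref{pref} and~\ref{nonass} and never keeps more than $m$
copies of an example, such that
\[
\Pr\left\{|\tilde\bphi_N-\bphi_N|\ge
\frac{\min\{m^{1/4},(\ln N)^{3/4}\}}{K\sqrt N}\right\}\ge\frac1K .
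\]
\fin
\end{theorem}

\begin{theorem}\label{th:known}
Let $\scZ=\N\times\N$, and let $\co$ keep $\min\{n,J\}$ copies of an example
$(i,J)$ that occurs $n$ times. There is an absolute constant $K$ such that, for
every $N\ge K$ and every statistic $\tilde\bphi_N$ of the training set, some law
$\mu$ gives
\[
\Pr\left\{|\tilde\bphi_N-\bphi_N|\ge\frac{(\ln N)^{1/4}}{K\sqrt N}\right\}
\ge\frac1K .
\]
\fin
\end{theorem}
\begin{proof} Both theorems are proven in Section~\ref{sec:proof-lower}. \end{proof}

For any fixed, small enough $\delta$, Theorems~\ref{th:upper} and~\ref{th:lower}
identify \eqref{eq:rate} as the minimax width of an output-based confidence
interval. Leave-one-out has the optimal order as long as the multiplicities are
$O(\ln^3N)$. Beyond this threshold the problem stops getting harder.

The exponent has the following informal explanation. Over a window of about
$\sqrt{jD}$ counts, Poisson probabilities are very close to polynomials of degree
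$D$. The number of copies after which an atom stops changing the compression is
revealed only if the sample reaches it, so the window must lie on one side of that
number. At an endpoint, polynomials of degree $D$ resolve a fraction $D^{-2}$ of
the window. The weights can thus average over about $\sqrt j/D^{3/2}$ counts,
which turns the variance factor $\sqrt j$ into $D^{3/2}$.

\begin{remark}[what is not settled]
For statistics that know $\co$ entirely, the results place the exponent of
$\ln N$ between $1/4$ and $3/4$, and we do not determine it. We make no claim of
optimality in $\delta$. The numerical constants are chosen to keep the proofs
short. With these constants, intermediate multiplicities occur only for very large
$N$. \fin
\end{remark}

\section{Application to known learning schemes}\label{sec:learning}

Suppose that the hypothesis learned from $\bS$ errs exactly on $\Gamma(\bS)$, up
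to a null set. This is what the two \emph{coherence} properties of \citet{CG23}
ensure. Then $\bphi_N$ is the risk, and Theorem~\ref{th:upper} bounds it from both
sides.

\subsection{Support Vector Regression}

Let $z=(x,y)$ with $y\in\R$. Let $\varphi$ be a feature map into a Hilbert space
such that distinct instances have linearly independent features, as with the
Gaussian kernel. For $\rho,t>0$, SVR without offset\footnote{A penalized offset is
obtained by adding a constant to the kernel.} returns
$f(x)=\langle v,\varphi(x)\rangle$, where $v$ is the unique minimizer of
\[
\|v\|^2+\rho\sum_i\big(|y_i-\langle v,\varphi(x_i)\rangle|-t\big)_+ .
\]
The risk $\mathsf R(f)$ is the probability of falling outside the tube
$\{(x,y):|y-f(x)|\le t\}$.

Write $v=\frac\rho2\sum_xa_x\varphi(x)$. The coefficients $a_x$ are unique by
linear independence. Let $d_x$ equal $a_x$, minus the number of examples at $x$
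above the tube, plus the number of those below it. Let $e_x^\pm$ be the
multiplicity of $(x,f(x)\pm t)$. The subgradient condition says that $v$ is
optimal if and only if
\begin{equation}\label{eq:kkt}
-e_x^-\le d_x\le e_x^+\qquad\text{for all }x.
\end{equation}
Let $\co$ keep all the examples outside the tube, together with
$\lceil d_x\rceil$ copies of $(x,f(x)+t)$ when $d_x>0$ and $\lceil-d_x\rceil$
copies of $(x,f(x)-t)$ when $d_x<0$. This is the compression of
\citet[Section~4.1.2]{CG23} in the present setting.

\begin{theorem}[risk of SVR]\label{th:svr}
For every distribution of the examples, the bound of Theorem~\ref{th:upper} holds
for this $\co$ with $\mathsf R(f)$ in place of $\bphi_N$. \fin
\end{theorem}
\begin{proof}
Let $C=\co(U)$, and let $f$ be learned from $U$. We claim that $\co(C\cup W)=C$ if
and only if $W$ lies in the tube of $f$. If $W$ lies in the tube, then
\eqref{eq:kkt} holds for $C\cup W$ with the same $v$ and the same $d_x$, so the
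predictor and the compression are unchanged. In particular, a multiset and its
compression always give the same predictor. Conversely, if $\co(C\cup W)=C$, then
$C\cup W$ gives the predictor $f$. All the examples outside the tube are kept, so
$W$ contains none of them.

Since $U\setminus C$ lies in the tube, the claim gives Properties~\ref{pref}
and~\ref{nonass}. It also shows that $\Gamma(U)$ is the complement of the tube.
\end{proof}

Here \eqref{eq:stat} is the training error plus a correction from the examples on
the edges of the tube. The two-sided bound of \citet{CG23}, which allows a free
offset and any kernel, requires that $y$ have no atoms given $x$.
Theorem~\ref{th:svr} covers integer and rounded labels.

The logarithmic loss also occurs for SVR. Take orthonormal features, and give an
instance the single label $t+J\rho/2$. If the instance occurs $n$ times, then
\eqref{eq:kkt} gives $a_x=\min\{n,J\}$, and the example is mispredicted exactly
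when $n<J$. This reproduces the compression of Theorem~\ref{th:known} on the
distributions used in its proof. Hence no statistic estimates the risk of this SVR
at the rate $1/\sqrt N$ uniformly over distributions.

\subsection{Other schemes}

Let $\co$ keep one copy of each vertex of the convex hull of points in $\R^d$.
Properties~\ref{pref} and~\ref{nonass} hold, and $\bmax=1$. The number of vertices
observed exactly once, divided by $N$, therefore estimates the mass outside the
hull within $K\ln(2/\delta)/\sqrt N$, for every distribution and in every
dimension.

Let $\co$ keep at most $J$ copies of each symbol of a countable alphabet. Then
$\bphi_N$ is the total probability of the symbols seen fewer than $J$ times, that
is, the out-of-vocabulary rate of a dictionary with frequency cutoff $J$.
Theorem~\ref{th:upper} estimates it at the rate $(\ln N)^{3/4}/\sqrt N$, whatever
the cutoff.

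\section{Proofs}\label{sec:proofs}

\subsection{A brief overview of the proofs}

For Theorem~\ref{th:upper}, we first let the sample size be Poisson. Given the
compression, the counts outside the region of change are then independent
truncated Poisson variables (Lemma~\ref{lem:cond}). The error is a sum of
functions of these counts, with negligible means and controlled variances
(Lemmas~\ref{lem:trunc} and~\ref{lem:weights}). Conditioning on the sample size
being $N$ costs a factor $\sqrt N$. We recover this factor by splitting the counts
into groups: while one group produces a deviation, the others make the exact
total $N$ unlikely.

For Theorems~\ref{th:lower} and~\ref{th:known}, the masses of the atoms are drawn
from one of two priors. In Theorem~\ref{th:lower} the two laws of the counts need
to be close only above a threshold. Their difference below the threshold is
canceled by a second population of atoms, which the outputs do not distinguish
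from the first.

\subsection{Three lemmas}

Let $\tilde S$ consist of a Poisson number of examples, with mean $N$. We write
$\tilde\Pr$ and $\tilde\E$ for this model. The original model is obtained by
conditioning on $|\tilde S|=N$, and
\begin{equation}\label{eq:depo}
\tilde\Pr\{|\tilde S|=N\}=p_N(N)\ge\frac1{\ee\sqrt N}.
\end{equation}
Put $C=\co(\tilde S)$, $\Gamma=\Gamma(\tilde S)$ and $\lambda_z=N\mu(\{z\})$, and
let $n_z,j_z$ be the multiplicities in $\tilde S$ and $C$. Let $\calI$ be the set
of atoms of $\mu$ that appear in $C$ and lie outside $\Gamma$. Let
$\scZ_\circ=\scZ\setminus(\Gamma\cup\calI)$ and $\lambda_\circ=N\mu(\scZ_\circ)$,
and let $n_\circ$ be the number of discarded examples in $\scZ_\circ$. The sets
$\Gamma$, $\calI$ and $\scZ_\circ$ are functions of $C$. No discarded example lies
in $\Gamma$, so
\begin{equation}\label{eq:size}
|\tilde S|=|C|+n_\circ+\sum_{z\in\calI}(n_z-j_z).
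\end{equation}

\begin{lemma}\label{lem:cond}
Under $\tilde\Pr$ and given $C$, the variables $n_\circ$ and $n_z$, $z\in\calI$,
are independent. The first is Poisson with mean $\lambda_\circ$, and $n_z$ is
Poisson with parameter $\lambda_z$ conditioned to be at least $j_z$. \fin
\end{lemma}
\begin{proof}
A sub-multiset of size $k$ with multiplicities $j_z$ is produced by
$k!\prod_z\binom{n_z}{j_z}$ ordered tuples of distinct indices. The multivariate
Mecke equation \citep[Theorem~4.4]{LP17} therefore gives, for measurable $H\ge0$,
\[
\tilde\E\,H(C,\tilde S\setminus C)=\sum_{k\ge0}\frac{N^k}{k!}\,
\E\left[\frac{H(C_k,S')\,\One{\co(C_k\cup S')=C_k}}
{\prod_z\binom{j_z+x_z}{j_z}}\right].
\]
Here $C_k$ consists of $k$ i.i.d.\ examples and has multiplicities $j_z$, and $S'$
is an independent copy of $\tilde S$ with multiplicities $x_z$.

With probability one, $\co(C_k\cup S')=C_k$ holds if and only if $\co(C_k)=C_k$
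and $S'$ avoids $\Gamma(C_k)$. Preference gives one implication and
non-associativity the other. Given $C$, the discarded examples thus have the law
of a Poisson process of intensity $N\mu$ on $\scZ\setminus\Gamma$, reweighted by
$\prod_{z\in\calI}\binom{j_z+x_z}{j_z}^{-1}$. This weight is a product. It turns
the law of $x_z$, proportional to $\lambda_z^x/x!$, into one proportional to
$\lambda_z^x/(j_z+x)!$.
\end{proof}

We use the following result of \citet[Theorem~1.1]{BMM22}. If an integer-valued
variable has a log-concave law, with variance $\sigma^2$ and largest probability
$p_{\max}$, then
\begin{equation}\label{eq:bmm}
\frac1{\sqrt{1+12\sigma^2}}\le p_{\max}\le\frac2{\sqrt{1+4\sigma^2}}\le\frac1\sigma.
\end{equation}
Truncated Poisson laws are log-concave, and so are their convolutions.

\begin{lemma}\label{lem:trunc}
Let $X$ be Poisson with parameter $\lambda>0$, conditioned on $X\ge j\ge1$. Put
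$r=\Pr\{X=j\}$, $\sigma^2=\Var X$ and $\kappa=1+(j-\lambda)_+/\sqrt j$. Then:
\begin{itemize}
\item[(a)] $\E X=\lambda+jr$, and $\E\,\ee^{u(X-\E X)}\le\ee^{2\lambda u^2}$ for
$|u|\le1$;
\item[(b)] $p_{\max}\le4\kappa/\sqrt j$ and $\sigma^2\ge\lambda/(512\kappa^2)$. \fin
\end{itemize}
\end{lemma}
\begin{proof}
(a) The identity $np_\lambda(n)=\lambda p_\lambda(n-1)$ gives $\E X=\lambda+jr$
and $\E X(X-1)=\lambda^2+\lambda jr+j(j-1)r$. Hence
$\sigma^2=\lambda-jr(\E X-j)\le\lambda$. The second derivative of
$\ln\E\,\ee^{uX}$ is the variance of the same law with parameter $\lambda\ee^u$.
It is at most $\ee\lambda$ for $|u|\le1$, and the exponential bound follows.

(b) Let $p$ be the law of $X$. It has a mode at
$n_*=\max\{j,\lfloor\lambda\rfloor\}\ge\lambda/2$, and
$n_*-\lambda\le(\kappa-1)\sqrt{n_*}$. For integers
$0\le x\le\sqrt{n_*}/(2\kappa)$,
\[
\frac{p(n_*+x)}{p(n_*)}=\prod_{i=1}^x\Big(1-\frac{n_*+i-\lambda}{n_*+i}\Big)
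\ge1-\frac{x\big((\kappa-1)\sqrt{n_*}+x\big)}{n_*}\ge\frac12 .
\]
There are at least $\sqrt{n_*}/(2\kappa)$ such integers, so
$p_{\max}\le4\kappa/\sqrt{n_*}$. If $p_{\max}\le1/2$, then \eqref{eq:bmm} gives
$\sigma^2\ge1/(16p_{\max}^2)\ge n_*/(256\kappa^2)$. If $p_{\max}>1/2$, then
$n_*<64\kappa^2$ and $\sigma^2\ge p(n_*)p(n_*+1)\ge\lambda/(8n_*)$. In both cases
$\sigma^2\ge\lambda/(512\kappa^2)$.
\end{proof}

\begin{lemma}\label{lem:weights}
If $j$ is light or intermediate, then
\[
\sum_xw_j(x)^2\le\frac{h_j}{\sqrt j},\qquad j\max_x|w_j(x)|\le2\sqrt{Nh_j}.
\]
If $j$ is intermediate and $\lambda\ge j/2$, then
$\big|\sum_xw_j(x)p_\lambda(j+x)-p_\lambda(j)\big|\le D\ee^{-D}$. \fin
\end{lemma}
\begin{proof}
Since $jh_j\le N$, the second inequality follows from
$\max|w_j|\le2h_j/\sqrt j$. For light $j$ we have $h_j=\sqrt j$, and both
inequalities are clear. Let $j$ be intermediate, so that $h_j=60D^{3/2}$ and
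$\ell\ge\sqrt{Dj}/13$.

The discrete Chebyshev polynomials $t_i$ are orthogonal on $\{0,\ldots,\ell-1\}$,
with $|t_i(0)|=\prod_{a=1}^i(\ell-a)$ and
$\|t_i\|^2=\frac\ell{2i+1}\prod_{a=1}^i(\ell^2-a^2)$
\citep[Section~2.8]{Sze75}. On this set,
\begin{equation}\label{eq:w}
w_j(x)=\sum_{i<D}\frac{t_i(0)\,t_i(x)}{\|t_i\|^2},
\qquad\text{so}\qquad
\sum_xw_j(x)^2\le\sum_{i<D}\frac{2i+1}\ell=\frac{D^2}\ell\le\frac{h_j}{\sqrt j}.
\end{equation}
Let $B$ be the maximum modulus of the polynomial in \eqref{eq:w} on
$[0,\ell-1]$. By Markov's inequality for polynomials, its derivative is at most
$2D^2B/(\ell-1)$ there. Its modulus is thus at least $B/2$ on a subinterval of
length $(\ell-1)/(4D^2)\ge1$, which contains at least $\ell/(16D^2)$ integers.
Comparison with \eqref{eq:w} gives $B\le8D^2/\ell\le2h_j/\sqrt j$.

The real function
$F(y)=\frac1{2\pi}\int_{-\pi}^\pi
\exp\{\lambda(\ee^{\mathrm i\omega}-1)-\mathrm i\omega y\}\,\dd\omega$
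agrees with $p_\lambda$ on $\N$. Since $1-\cos\omega\ge2\omega^2/\pi^2$ on
$[-\pi,\pi]$,
\[
|F^{(D)}(y)|\le\max_\omega|\omega|^D\ee^{-2\lambda\omega^2/\pi^2}
=\Big(\frac{\pi^2D}{4\ee\lambda}\Big)^{D/2}\le\Big(\frac D\lambda\Big)^{D/2}.
\]
On $[j,j+\ell]$, the Taylor polynomial of $F$ at $j$ of degree $D-1$ therefore has
error at most $(\ee\ell/\sqrt{D\lambda})^D\le(\ee\sqrt2/12)^D\le\ee^{-D}$. The
weights reproduce the value of this polynomial at $j$, and $\sum_x|w_j(x)|\le D$
by \eqref{eq:w} and Cauchy--Schwarz. This proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:proof-upper}

Let $m$ be the largest multiplicity in $C$, with $m=1$ if $C$ is empty. Put
$h=h_m$ and $s=\sqrt{Nh}$. These are functions of $C$. Almost surely, each element
of $C$ that is not an atom occurs once and contributes $1$ to $N\hat\phi_N$. Hence
\[
N\hat\phi_N=|C|-\sum_{z\in\calI}j_z+\sum_{z\in\calI}W_z,
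\qquad W_z=j_zw_{j_z}(n_z-j_z).
\]
Also, $N\phi_N=N-\lambda_\circ-\sum_{z\in\calI}\lambda_z$. By \eqref{eq:size}, on
the event $|\tilde S|=N$,
\begin{equation}\label{eq:error}
N(\phi_N-\hat\phi_N)=(n_\circ-\lambda_\circ)+\sum_{z\in\calI}\xi_z,
\qquad\xi_z=n_z-\lambda_z-W_z .
\end{equation}
Call $z\in\calI$ light, intermediate or heavy according to $j_z$, and let
$r_z,\sigma_z,\kappa_z$ be as in Lemma~\ref{lem:trunc}. List the non-heavy
elements as $z_{(1)},z_{(2)},\ldots$ by decreasing $\sigma_z$, breaking ties with
a fixed enumeration of the atoms. Put $G_1=\{z_{(2)},z_{(4)},\ldots\}$ and
$G_2=\{z_{(3)},z_{(5)},\ldots\}$.

\medskip\noindent$\diamond$ \emph{The conditional means.}
Let $\tau=\delta/(6N^{3/2})$. Call $C$ \emph{typical} if
$\bar p_{\lambda_z}(j_z)\ge\lambda_z\tau$ for all $z\in\calI$. If $C$ is not
typical, some atom has $\bar p_{\lambda_z}(n_z)<\lambda_z\tau$, because
$n_z\ge j_z$. For a fixed atom this has $\tilde\Pr$-probability at most
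$\lambda_z\tau$. A union bound and \eqref{eq:depo} give
\begin{equation}\label{eq:atyp}
\Pr\{C\text{ is not typical}\}\le\ee\sqrt N\cdot N\tau\le\delta/2 .
\end{equation}

Let $C$ be typical. For light $z$, Lemma~\ref{lem:trunc}(a) gives
$\tilde\E[\xi_z|C]=0$. For intermediate $z$ we have $\lambda_z\ge j_z/2$. Indeed,
$\lambda<j/2$ and $j>3600D^3$ would imply
\[
\bar p_\lambda(j)\le\lambda\bar p_\lambda(j-1)\le\lambda2^{1-j}\ee^\lambda
\le2\lambda\ee^{-j/6}<\lambda\tau .
\]
In particular there are at most $N/D$ intermediate elements. For each of them,
Lemmas~\ref{lem:trunc}(a) and~\ref{lem:weights} give
\[
\big|\tilde\E[\xi_z|C]\big|
=\frac{j_z}{\bar p_{\lambda_z}(j_z)}
\Big|p_{\lambda_z}(j_z)-\sum_xw_{j_z}(x)p_{\lambda_z}(j_z+x)\Big|
\le\frac{2D\ee^{-D}}\tau .
\]
Since $\ee^{-D}\le(\delta/N)^5$, we obtain
\begin{equation}\label{eq:bias}
\sum_{z\in G_1\cup G_2}\big|\tilde\E[\xi_z|C]\big|\le12N^{-5/2}\le3s .
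\end{equation}

\noindent$\diamond$ \emph{The heavy elements and $z_{(1)}$.}
Here we work with exactly $N$ examples. Let $Y^2=\sum_z(n_z-\lambda_z)^2$, the sum
being over all the atoms. Then $\E Y^2\le N$, and replacing one example changes
$Y$ by at most $\sqrt2$. McDiarmid's inequality gives
$\Pr\{Y>(1+t)\sqrt N\}\le\ee^{-t^2}$.

A heavy element has $j_z>N/h$, so there are at most $h$ of them. Their total
contribution to \eqref{eq:error} is at most $\sqrt h\,Y$ in modulus. By
Lemma~\ref{lem:weights}, $|\xi_{z_{(1)}}|\le Y+2s$. With probability at least
$1-\ee^{-t^2}$, these terms together contribute at most $(4+2t)s$.

\medskip\noindent$\diamond$ \emph{The two groups.}
Let $C$ be typical, let $G$ be $G_1$ or $G_2$, and suppose that $G$ is not empty.
Put $T=\sum_{z\in G}(\xi_z-\tilde\E[\xi_z|C])$ and
$\sigma_G^2=\sum_{z\in G}\sigma_z^2$. We first check that
\[
\Var(W_z|C)\le8\lambda_z\kappa_zh,\qquad z\in G .
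\]
For intermediate $z$, Lemmas~\ref{lem:trunc}(b) and~\ref{lem:weights} bound the
second moment by $4j_z\kappa_zh$, and $j_z\le2\lambda_z$. For light $z$, the
variance is $j_z^2r_z(1-r_z)$. Here $j_zr_z\le4\kappa_zh$, and
$j_z(1-r_z)\le\tilde\E[n_z\One{n_z>j_z}|C]=\lambda_z$.

Take $u=\pm1/(8s)$. Since $|W_z|\le2s$, the centered variable
$Z=-2u(W_z-\tilde\E[W_z|C])$ satisfies $|Z|\le1$, and so
$\tilde\E[\ee^Z|C]\le\exp\tilde\E[Z^2|C]$. By Cauchy--Schwarz and
Lemma~\ref{lem:trunc}(a),
\[
\tilde\E\big[\ee^{u(\xi_z-\tilde\E[\xi_z|C])}\,\big|\,C\big]
\le\exp\{4\lambda_zu^2+16\lambda_z\kappa_zhu^2\}\le\ee^{\lambda_z\kappa_z/N}.
\]
For $a=1,4$, let $V_a=\sum_{z\in\calI}\mu(\{z\})\kappa_z^a$. Independence, the
inequality $\ee^v-1\le v\ee^v$ and Cauchy--Schwarz give
\begin{align*}
\tilde\E\Big[\cosh\frac T{8s}-1\,\Big|\,C\Big]
&\le\frac{\ee^{V_1}}N\sum_{z\in G}\lambda_z\kappa_z
\le\frac{\ee^{V_1}}N\Big(\sum_{z\in G}\frac{\lambda_z}{\kappa_z^2}\Big)^{1/2}
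(NV_4)^{1/2}
\le23\,\sigma_G\,\ee^{V_1}\sqrt{\frac{V_4}N},
\end{align*}
where the last step uses Lemma~\ref{lem:trunc}(b).

Each element of $G$ is immediately preceded in the list by an element outside
$G$. The sum of the $n_z$ over the non-heavy elements outside $G$ therefore has
variance at least $\sigma_G^2$. By \eqref{eq:size} and \eqref{eq:bmm}, the event
$|\tilde S|=N$ has probability at most $1/\sigma_G$ given $C$ and
$(n_z)_{z\in G}$. This cancels the factor $\sigma_G$ above. With \eqref{eq:depo},
and with $T=0$ when $G$ is empty, we get
\begin{equation}\label{eq:cosh}
\E\Big[\Big(\cosh\frac T{8s}-1\Big)\One{C\text{ typical}}\Big]
\le23\ee\;\tilde\E\big[\ee^{V_1}\sqrt{V_4}\,\big]\le K .
\end{equation}

To justify the last inequality, define
$\bar\kappa_z=1+(n_z-\lambda_z)_+/\sqrt{\max\{n_z,1\}}$ for every atom. Then
$\kappa_z\le\bar\kappa_z$ on $\calI$, because $(j-\lambda)_+/\sqrt j$ is
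non-decreasing in $j$. The Chernoff bound
$\bar p_\lambda(n)\le\exp\{-(n-\lambda)^2/(2n)\}$, valid for $n\ge\lambda$, gives
$\tilde\Pr\{\bar\kappa_z\ge1+y\}\le\ee^{-y^2/2}$. Thus $\tilde\E V_4\le K$. By
Jensen's inequality,
$\tilde\E\,\ee^{2V_1}\le1+\sum_z\mu(\{z\})\tilde\E\,\ee^{2\bar\kappa_z}\le K$.
Cauchy--Schwarz completes \eqref{eq:cosh}.

\medskip\noindent$\diamond$ \emph{The term $n_\circ-\lambda_\circ$.}
Use fair coins to split $n_\circ$ into two variables that, given $C$, are
independent and Poisson with mean $\lambda_\circ/2$. Let $T$ be either of them,
centered. Then $\tilde\E[\cosh(T/(8s))-1\,|\,C]\le\lambda_\circ/N$. By
\eqref{eq:bmm} applied to the other variable, the event $|\tilde S|=N$ has
probability at most $\sqrt{2/\lambda_\circ}$ given $C$ and $T$. Since
$\lambda_\circ\le N$, \eqref{eq:depo} shows that the left-hand side of
\eqref{eq:cosh} is at most $\ee\sqrt2$ for this $T$.

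\medskip\noindent$\diamond$ \emph{Conclusion.}
Apply Markov's inequality to the four variables $T$, at the level $ts$. Together
with \eqref{eq:error}, \eqref{eq:atyp}, \eqref{eq:bias} and the bound on the heavy
elements and $z_{(1)}$, this gives
\begin{equation}\label{eq:tail}
\Pr\big\{N|\hat\phi_N-\phi_N|>(7+6t)\sqrt{Nh}\,\big\}\le\frac\delta2+K\ee^{-t/8},
\qquad t\ge1 .
\end{equation}
Take $t$ to be a large multiple of $\ln(2/\delta)$, and note that
$h\le K\min\{\sqrt m,(\ln(N/\delta))^{3/2}\}$. \fin

\subsection{Proof of Theorems \ref{th:lower} and \ref{th:known}}
\label{sec:proof-lower}

For an integer $j\ge1$, put $a=p_j(j)$, so that $1/(\ee\sqrt j)\le a\le1/\sqrt j$.
For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$, and let
$g(n)=\int p_\lambda(n)\,\dd\nu(\lambda)$.

\begin{lemma}\label{lem:nu}
In each of the following cases there is a finitely supported signed measure $\nu$
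on $[0,j]$, of total mass zero, with the stated properties.
\begin{itemize}
\item[(a)] For $j=q^3$ with $q\ge3$ an integer: $\|\nu\|\le2\ee^{3q}$, $g(j)=a$,
$|g(2j)|\le a/4$, and $\sum_{n\ge j}g(n)^2/p_j(n)\le8a$.
\item[(b)] For $j\ge64$: $\|\nu\|\le2(4\ee)^{700j}$, $g(j)\ge a/2$, and
$\sum_{n\ge0}g(n)^2/p_j(n)\le8a$. \fin
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $U_{q-1}$ be the Chebyshev polynomial of the second kind, and let
\[
Q(y)=q^{-2}U_{q-1}(\sqrt y)^2=\sum_{i<q}\alpha_iy^i .
\]
From $U_{q-1}(\cos\omega)=\sin(q\omega)/\sin\omega$ we get $Q(1)=1$ and
$0\le Q(y)\le1/(q^2(1-y))$ on $[0,1)$. The three-term recurrence gives
$\sum_i|\alpha_i|\le9^q$.

Put $\beta_i=i/q^2$. Let $\nu$ give the mass
$\alpha_i\exp\{j(\ee^{-\beta_i}-1+\beta_i)\}$ to the point $j\ee^{-\beta_i}$, and
add a mass at $0$ that makes the total zero. The exponents are at most
$j\beta_i^2/2\le q/2$, so $\|\nu\|\le2\cdot9^q\ee^{q/2}\le2\ee^{3q}$. The mass at
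$0$ affects only $g(0)$, and direct substitution gives
\[
g(j+x)=p_j(j+x)\,Q(\ee^{-x/q^2}),\qquad x\in\N .
\]
Thus $g(j)=a$. Since $1/(1-\ee^{-u})\le1+1/u$, we have
$Q(\ee^{-x/q^2})\le x^{-1}+q^{-2}$ for $x\ge1$. As $p_j\le a$ everywhere, it
follows that $|g(2j)|\le a/4$ and
\[
\sum_{n\ge j}\frac{g(n)^2}{p_j(n)}\le a\Big(1+\frac{\pi^2}3\Big)+\frac2{q^4}\le8a .
\]

(b) Let $d=700j$. Let $\alpha_i$ be the coefficient of $y^j$ in the $i$th Lagrange
polynomial for the nodes $i/d$, $i=0,\ldots,d$. Then
$\sum_i\alpha_i(i/d)^n=\One{n=j}$ for $n\le d$. Moreover
$|\alpha_i|\le(2d)^d/(i!(d-i)!)$, so $\sum_i|\alpha_i|\le(4\ee)^d$.

Let $\nu_0$ give the mass $\alpha_i\ee^{ji/d-j}$ to the point $ji/d$. Its
transform is $g_0(n)=p_j(n)\sum_i\alpha_i(i/d)^n$. Using
$\bar p_j(d)\le(\ee/700)^d$, we find
\[
\sum_n\frac{g_0(n)^2}{p_j(n)}\le a+(4\ee)^{2d}\Big(\frac\ee{700}\Big)^d
\le a+2^{-d}\le2a .
\]
By Cauchy--Schwarz, the total mass $b=\sum_ng_0(n)$ of $\nu_0$ satisfies
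$b^2\le2a\le1/4$. Obtain $\nu$ by subtracting the mass $b$ at the point $j$. Then
$g=g_0-bp_j$. Hence $g(j)\ge a/2$, and the sum above decreases by $b^2$.
\end{proof}

For Theorem~\ref{th:lower}, take $j=q^3$ with
$q=\lfloor\min\{(m/2)^{1/3},(\ln N)/12\}\rfloor$ and use part (a). For
Theorem~\ref{th:known}, take $j=\lfloor(\ln N)/7000\rfloor$ and use part (b). Let
$j_0$ be a large absolute constant. In Theorem~\ref{th:known} we have $j\ge j_0$
because $N$ is large.

\medskip\noindent$\diamond$ \emph{The case $j<j_0$ of Theorem~\ref{th:lower}.}
The claimed bound is then of order $1/\sqrt N$. Let $\co$ keep one copy of each
example in $[0,1]$, and nothing else. Let $\mu$ spread the mass
$p=\frac12\pm\frac1{8\sqrt N}$ uniformly on $[0,1]$ and put the rest at $2$. Then
$\phi_N=p$. The two laws of the training set are within $1/2$ in total variation.
Under one of them, any statistic errs by at least $1/(8\sqrt N)$ with probability
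at least $1/4$.

From now on $j\ge j_0$. In both theorems $j\le\ln^3N$, so $N$ is large, and
$\|\nu\|\le2N^{1/4}$. It suffices to force an error of order $j^{1/4}/\sqrt N$
with probability at least $1/K$.

\medskip\noindent$\diamond$ \emph{The random instance.}
Put $M=\lfloor N/(2j)\rfloor$ and $\eps=1/(20\sqrt{Ma})$. For
$\theta\in\{-1,0,1\}$, let
\[
\pi_\theta=\tfrac12\,(\text{unit mass at }j)+\frac{|\nu|}{2\|\nu\|}+\theta\eps\nu .
\]
We have $\eps\|\nu\|\le Kj^{3/4}N^{-1/4}\le1/2$, so these are probability measures
on $[0,j]$. Their Poisson mixtures are $f_\theta=f_0+\theta\eps g$, with
$f_0\ge p_j/2$.

Draw a uniform sign $\theta$. Given $\theta$, draw pairs $(J_z,\lambda_z)$,
$z=1,\ldots,M$, independently, as follows.
\begin{itemize}
\item For Theorem~\ref{th:known}: $J_z=j$ and $\lambda_z\sim\pi_\theta$.
\item For Theorem~\ref{th:lower}: with probability $1/2$, $J_z=j$ and
$\lambda_z\sim\pi_\theta$; otherwise $J_z=2j$ and $\lambda_z\sim\pi_{-\theta}$.
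\end{itemize}
Let $\mu$ give the mass $\lambda_z/N$ to $z$, and the remaining mass
$\lambda_0/N\ge1/2$ to $0$. Let $\co$ trim the multiplicity of each
$z\in\{1,\ldots,M\}$ to $J_z$ and discard everything else. Properties~\ref{pref}
and~\ref{nonass} hold, and in Theorem~\ref{th:lower} at most $2j\le m$ copies are
kept. In Theorem~\ref{th:known}, we identify $z$ with $(z,j)$ and $0$ with
$(0,0)$, so that $\co$ agrees on the support of $\mu$ with the function in the
statement. In both cases,
\[
N\phi_N=\sum_{z=1}^M\lambda_z\One{n_z<J_z}.
\]

If $n_z<j$, then every $W\subseteq S$ keeps all its copies of $z$ and has
$z\in\Gamma(W)$, whichever value $J_z$ takes. The statistic is therefore a
function of the observations
\[
O_z=\big(n_z,\;J_z\One{n_z\ge j}\big),\qquad z=1,\ldots,M,
\]
and of its own randomization. The sum $\sum_{z=1}^Mn_z\One{n_z<J_z}$ is also a
function of these observations. Subtracting it from $N\tilde\phi_N$ gives a
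statistic $\tilde\Delta$ such that
\[
N(\tilde\phi_N-\phi_N)=\tilde\Delta-\Delta,\qquad
\Delta=\sum_{z=1}^M(\lambda_z-n_z)\One{n_z<J_z}.
\]

\noindent$\diamond$ \emph{Poisson counts.}
Suppose first that, given the instance, $n_1,\ldots,n_M$ are independent Poisson
variables with means $\lambda_z$. Define $\tilde\Delta$ arbitrarily when their sum
exceeds $N$. Given $\theta$, the $O_z$ are i.i.d. Call their law $P_\theta$, and
put $P_0=(P_1+P_{-1})/2$.

In Theorem~\ref{th:known}, $P_\theta$ is $f_\theta$ up to relabeling. In
Theorem~\ref{th:lower}, a count $n<j$ has probability
$(f_\theta(n)+f_{-\theta}(n))/2=f_0(n)$, which does not depend on $\theta$. For
$n\ge j$, the values $(n,j)$ and $(n,2j)$ have probabilities $f_\theta(n)/2$ and
$f_{-\theta}(n)/2$. In both cases, Lemma~\ref{lem:nu} gives
\[
\chi^2(P_\theta\,\|\,P_0)\le16\eps^2a=\frac1{25M}.
\]
The total variation distance between $P_1^{\otimes M}$ and $P_{-1}^{\otimes M}$ is
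thus at most $\sqrt{\ee^{1/25}-1}\le1/4$. Every guess of $\theta$ is wrong with
probability at least $3/8$.

If $n$ is Poisson with mean $\lambda$, then
$\E[(\lambda-n)\One{n<J}]=Jp_\lambda(J)$. Hence
$\E[\Delta|\theta]=\Delta_0+\theta\gamma$ for a constant $\Delta_0$. Here
$\gamma=M\eps jg(j)$ in Theorem~\ref{th:known}, and
$\gamma=\frac12M\eps\,(jg(j)-2jg(2j))$ in Theorem~\ref{th:lower}. In both cases,
\[
\gamma\ge\frac{M\eps ja}4=\frac{j\sqrt{Ma}}{80}\ge\frac{\sqrt N\,j^{1/4}}{300}.
\]
On the other hand, $\Var(\Delta|\theta)\le Mj\le N/2$. For $j_0$ large,
Chebyshev's inequality gives $|\Delta-\Delta_0-\theta\gamma|\le\gamma/2$ with
probability at least $15/16$. If this holds and $|\tilde\Delta-\Delta|<\gamma/2$,
then $\tilde\Delta-\Delta_0$ has the sign of $\theta$. Therefore
$|\tilde\Delta-\Delta|\ge\gamma/2$ with probability at least $5/16$. One more
application of Chebyshev's inequality shows that the event
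\begin{equation}\label{eq:event}
|\tilde\Delta-\Delta|\ge\frac\gamma2,\qquad
\Big|\sum_{z=1}^M(n_z-\lambda_z)\Big|\le3\sqrt N
\end{equation}
has probability at least $1/4$.

\medskip\noindent$\diamond$ \emph{Exactly $N$ examples.}
Fix the instance and put $n_0=N-\sum_{z=1}^Mn_z$. The ratio of the multinomial
probability of $(n_1,\ldots,n_M)$ to its Poisson probability is
$p_{\lambda_0}(n_0)/p_N(N)$. On the event \eqref{eq:event} we have
$|n_0-\lambda_0|\le3\sqrt N$, and always $N/2\le\lambda_0\le N$. Since $N$ is
large, Stirling's formula bounds the ratio from below by $1/K$.

With exactly $N$ examples, the inequality $|\tilde\phi_N-\phi_N|\ge\gamma/(2N)$
thus has probability at least $1/K$ on average over the instance. Some instance
attains this probability, and $\gamma/(2N)\ge j^{1/4}/(600\sqrt N)$. Both theorems
follow. \fin

\end{document}
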